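# One Wrong Label Derails In-Context Normalized Gradient Descent, and Many Wrong Labels Help

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped softmax transformer can run normalized gradient descent on an in-context exponential loss. On $n$ noiseless examples in dimension $d$, a deep model of this kind recovers a linear classifier to error $\tilde O(d/n)$. We determine its error when $k$ of the labels are flipped at random and the features are Gaussian.

In fixed dimension, a single wrong label raises the error to order $(\log n)^{-2}$. The error is largest, of order $(\log n)^{-3/2}$, at $k\approx n^{1/4}$. Beyond $k\approx\sqrt n$ it is polynomially small again, and it keeps improving as more labels are flipped. When $d$ grows polynomially with $n$, the error is of order $1/\log(n/d)$ between $k\approx d$ and $k\approx\sqrt{nd}$. We give exact limit laws in the logarithmic regimes and exact exponents in the polynomial ones, and we locate the depth at which the damage begins. The logistic loss, by contrast, keeps a polynomial rate.

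## 1 Introduction

A transformer that learns in context fits a predictor to its prompt during the forward pass. A common way to explain this ability is to identify the layers with the steps of an optimization algorithm (Garg et al., 2022; von Oswald et al., 2023; Bai et al., 2023). The transformer then inherits the statistical behavior of that algorithm.

Zhang and Cao (2026) made such an identification exact for linear classification. In their model, each softmax attention layer performs one step of normalized gradient descent (NGD) on the exponential loss. They show that this layer arises from training, and that looping it approaches the maximum-margin classifier, whose error is $\tilde O(d/n)$. Following the implicit-bias literature, they call the procedure in-context logistic regression, since the exponential and logistic losses give the same limiting direction on separable data.

A single wrong label usually destroys the separability of a long prompt. In this work, we ask what that label costs, and *how many wrong labels are worst for the model*. One would expect the error to grow with their number, but it does not. Our contributions are as follows.

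- In fixed dimension, we find the error of the deep looped transformer with $k=n^{\kappa+o(1)}$ wrong labels. It is logarithmic for fixed $k$ and for $0<\kappa<1/2$, with explicit limit laws. It is polynomial for $\kappa>1/2$, with an exponent that increases with $\kappa$.
- In polynomially growing dimension, we find three phases. The error rises as $\sqrt{k/d}$, stays of order $1/\log(n/d)$, and falls once $k$ exceeds $\sqrt{nd}$.
- We show that the fixed-dimensional results hold at depth $\log^4n$ with a constant step size. We also compute the error exponent at depths proportional to $\log n$, where the damage sets in.
- We show that the effect survives any decoder and any invertible choice of the trainable blocks for which the loop converges. It disappears under the logistic loss.

**Notation.** Limits are taken as $n\to\infty$, and limits of random variables are in probability unless marked by $\Rightarrow$ (convergence in law). For scalar quantities, $X\sim Y$ means $X/Y\to1$, and $X\asymp Y$ means that $X/Y$ and $Y/X$ are $O_P(1)$. "Whp" means with probability tending to one. Constants $c,C>0$ may depend on fixed parameters and may change between lines. We write $\Lambda=\log n$, $D=d-1$ and $N=n-k$. The variable $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^D$.

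## 2 Related works

**In-context learning with noisy labels.** Xiao and Li (2026) prove that extra loops can hurt a linear transformer on in-context regression by driving it toward a harmful interpolator. Our prompts have $n\gg d$ and are not interpolated. Le et al. (2026) observe experimentally that flipping one percent of the labels causes a persistent error in a softmax model for decision stumps. We know of no earlier rates for the model of Zhang and Cao (2026) on nonseparable prompts.

**Exponential-tailed losses.** The implicit bias of gradient methods on these losses is described by Soudry et al. (2018) and Ji and Telgarsky (2019, 2021). The sensitivity of the exponential loss to label noise is well known from boosting (Dietterich, 2000), and Long and Servedio (2010) construct distributions on which random noise defeats every convex potential booster. For Gaussian features and a fixed noise rate, however, convex losses estimate the direction consistently at the parametric rate (Li and Duan, 1989).

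For vanishing noise, Kuchelmeister and van de Geer (2024) prove the bound $\tilde O(\sqrt{\sigma d/n}+d/n)$ for logistic regression with probit noise of level $\sigma$. Chinot et al. (2021) bound the error of overparameterized AdaBoost with $o(n)$ flipped labels. Both bounds improve as the noise decreases. We show that the exponential loss behaves in the opposite way over a wide range between zero noise and constant noise.

**Random energy models.** Sums of exponentials of independent Gaussians form the random energy model (Derrida, 1981). Its Gaussian, stable and frozen regimes are analyzed by Bovier et al. (2002) and Ben Arous et al. (2005), and the frozen weights have a Poisson–Dirichlet law (Pitman and Yor, 1997). The model has been applied to attention at a prescribed temperature (Lucibello and Mézard, 2024; Giorlandino and Goldt, 2025; Alemanno, 2026). We use these classical ideas. In our problem the loop selects the temperature itself, and the dimension caps the weights.

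## 3 Problem setups

**In-context weight prediction with wrong labels.** We use the following data model.

**Definition 3.1.** Let $d\ge2$ and $\theta^*\in\mathbb S^{d-1}$. The features $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$. The labels are $y_i=\operatorname{sign}\langle x_i,\theta^*\rangle$, except that $k\ge1$ of them, chosen independently of the features, are flipped.

We relabel the examples so that the first $k$ are the flipped ones, and set $z_i=y_ix_i$. The error of a predicted weight is
$$\operatorname{err}(\theta)=\big\|\theta/\|\theta\|-\theta^*\big\|.$$

**Transformers with softmax attention.** As in Zhang and Cao (2026), the input $Z_0\in\mathbb R^{2d\times(n+1)}$ has context columns $(z_i,0)$ and a last column $(0,\theta_0)$. The looped model is
$$Z_{l+1}=Z_l+VZ_l\operatorname{softmax}(Z_l^\top WZ_l),\qquad V=\begin{bmatrix}0&0\\V_{21}&0\end{bmatrix},\quad W=\begin{bmatrix}0&W_{12}\\0&0\end{bmatrix}.$$
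The softmax acts on columns, and attention to the last token is masked. The two displayed blocks are the only ones changed by their training procedure.

Let $\theta_l$ be the lower half of the last column, and let $F(\theta)=\log\sum_ie^{-\langle\theta,z_i\rangle}$. Multiplying out gives
$$\theta_{l+1}=\theta_l-V_{21}\nabla F(-W_{12}\theta_l).\tag{3.1}$$
Their training produces $V_{21}=C_1I$ and $W_{12}=-C_2I$. After rescaling $\theta_l$ by $C_2$, which does not change the error, (3.1) is NGD:
$$\theta_{l+1}=\theta_l-\eta\nabla F(\theta_l),\qquad\eta=C_1C_2.\tag{3.2}$$

We write $\hat\theta$ for the minimizer of $F$. In every regime of Theorems 4.1 and 4.2, it exists and is unique whp. Since $0\preceq\nabla^2F\preceq\max_i\|z_i\|^2I$, the iterates converge to $\hat\theta$ whenever $\eta\le1/\max_i\|z_i\|^2$. Thus $\hat\theta$ is the prediction at infinite depth.

## 4 Main results

### 4.1 Overview of theoretical results

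Theorem 4.1 gives the error of $\hat\theta$ in fixed dimension, as summarized below.

| Number of wrong labels | Order of the error |
|---|---|
| $0$ (Zhang and Cao, 2026) | $\tilde O(1/n)$ |
| fixed $k\ge1$ | $(\log n)^{-2}$ |
| $n^\kappa$, $0<\kappa<1/2$ | $(\log n)^{-3/2}$ |
| $n^\kappa$, $1/2<\kappa\le4/5$ | $n^{-1+2\sqrt{\kappa(1-\kappa)}+o(1)}$ |
| $n^\kappa$, $4/5\le\kappa<1$ | $n^{1-3\kappa/2+o(1)}$ |

Theorem 4.2 treats growing dimension, and Theorem 4.3 treats finite depth. Propositions 4.4 and 4.5 then trace the effect to the exponential weighting.

### 4.2 The error is not monotone in the number of wrong labels

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $0<\kappa<1/2$, put
$$Y_\kappa=\sum_i\Gamma_i^{-1/\kappa}\Big/\Big(\sum_i\Gamma_i^{-1/(2\kappa)}\Big)^2.$$

**Theorem 4.1.** Let $d$ be fixed and $k=n^{\kappa+o(1)}$ with $0\le\kappa<1$.

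1. If $k$ is fixed, then
$$(\log n)^2\operatorname{err}(\hat\theta)\Rightarrow T\chi,$$
where $T$ is the largest absolute value of $k$ independent standard Gaussians and is independent of $\chi$.
2. If $0<\kappa<1/2$, then
$$(\log n)^{3/2}\operatorname{err}(\hat\theta)\Rightarrow\sqrt{2\kappa Y_\kappa}\;\chi,$$
with $Y_\kappa$ independent of $\chi$. If $\kappa=0$ or $\kappa=1/2$, the left side tends to zero.
3. If $1/2<\kappa<1$, then $\operatorname{err}(\hat\theta)=n^{-\mathcal E(\kappa)+o_P(1)}$, where
$$\mathcal E(\kappa)=\begin{cases}1-2\sqrt{\kappa(1-\kappa)},&\kappa\le4/5,\\3\kappa/2-1,&\kappa\ge4/5.\end{cases}$$

The variable $Y_\kappa$ is the sum of the squared weights of the Poisson–Dirichlet law $\mathrm{PD}(2\kappa,0)$, so $\mathbb EY_\kappa=1-2\kappa$ (Pitman and Yor, 1997). The limit in part 2 therefore has second moment $2\kappa(1-2\kappa)(d-1)$. Measured by this quantity:

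> *In fixed dimension, the most damaging number of wrong labels is $n^{1/4+o(1)}$.*

Part 3 shows that a slightly noisy prompt can be improved by corrupting it further. If it contains one wrong label, flipping another $n^{0.9}$ labels at random lowers the error from order $(\log n)^{-2}$ to $n^{-0.35+o(1)}$.

The effect becomes stronger when the dimension grows.

**Theorem 4.2.** Let $d=n^{\delta+o(1)}$ and $k=n^{\kappa+o(1)}$ with $\delta,\kappa\in(0,1)$.

1. If $3\delta-2<\kappa<\delta$, then $\operatorname{err}(\hat\theta)\sim\sqrt{k/d}$.
2. If $\delta<\kappa<(1+\delta)/2$, then
$$\operatorname{err}(\hat\theta)\sim\frac{\sqrt{2(1-a)}}{\log(n/d)},\qquad a=\frac{2(\kappa-\delta)}{1-\delta}\in(0,1).$$
3. If $\kappa>(1+\delta)/2$, then $\operatorname{err}(\hat\theta)=n^{-\mathcal E(\delta,\kappa)+o_P(1)}$, where, with $b=\sqrt{1-\kappa}$,
$$\mathcal E(\delta,\kappa)=\frac{3\kappa-2-\delta+(2b-u^\circ)^2}{2},\qquad u^\circ=\min\Big\{2b,\ \sqrt\kappa,\ \frac{1-\delta}{2b}\Big\}.$$

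According to which term attains the minimum, $\mathcal E(\delta,\kappa)$ equals
$$\frac{3\kappa-2-\delta}2,\qquad1-\frac\delta2-2\sqrt{\kappa(1-\kappa)},\qquad\text{or}\qquad\frac{(2\kappa-1-\delta)^2}{8(1-\kappa)}.$$
Each expression increases with $\kappa$ in the range of part 3. The exponent thus rises continuously from $0$ at $k\approx\sqrt{nd}$ to $(1-\delta)/2$, which corresponds to the parametric rate $\sqrt{d/n}$.

Since $\hat\theta$ is equivariant under linear changes of the features, its test error against the true labels has the same law for every nonsingular Gaussian covariance. In both theorems that test error is asymptotic to $\operatorname{err}(\hat\theta)/\pi$.

The mechanism is as follows. The correct labels make the iterate grow along $\theta^*$, which sharpens the attention. This continues until the mislabeled examples receive enough attention to cancel the growth. When there are few of them, this attention falls on a small set of tokens, whose components orthogonal to $\theta^*$ do not average out. The proof has three steps.

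**Step 1.** We give a criterion for locating $\hat\theta$ that needs only a lower bound on the curvature of the loss (Lemma A.1). This avoids uniform upper bounds on the heavy-tailed exponential weights.

**Step 2.** We construct an approximate minimizer from one scalar equation (Lemma A.2). It accounts for each example's effect on its own margin, in the manner of El Karoui et al. (2013) and Sur and Candès (2019).

**Step 3.** We solve that equation as a random energy model with capped weights (Lemma B.1) and compute the sum of the squared weights.

### 4.3 The damage appears at polylogarithmic depth

For $0<\kappa<1$, define
$$\lambda_*=\begin{cases}1/(4\kappa),&\kappa\le1/2,\\1-\kappa,&\kappa\ge1/2,\end{cases}\qquad H(\lambda)=\begin{cases}1-\kappa/2-2\lambda,&4\lambda\le\kappa,\\1-2\sqrt{\kappa\lambda},&4\lambda\ge\kappa.\end{cases}$$

**Theorem 4.3.** In the setting of Theorem 4.1, run (3.2) from $\theta_0=0$ with a fixed $\eta\in(0,1)$.

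1. Whp, $\|\theta_L-\hat\theta\|\le1/n$ for all $L\ge\log^4n$. In particular, Theorem 4.1 holds for $\theta_L$ at these depths.
2. If $\kappa>0$ and $\eta L/\log n\to\lambda\in(0,\lambda_*)$, then
$$\operatorname{err}(\theta_L)=n^{-\min\{1/2,\,H(\lambda)\}+o_P(1)}.$$

The range of $\eta$ includes the value $\alpha e^{1/2}\approx0.82$ that the analysis of Zhang and Cao (2026) gives for standard Gaussian features and teacher step size $\alpha=1/2$.

For every $\kappa$ we have $H(\lambda_*/4)=1/2$. The error is therefore $n^{-1/2+o(1)}$ during the first quarter of the range in part 2, and further depth makes it polynomially worse. As $\lambda\uparrow\lambda_*$, the exponent tends to its infinite-depth value.

### 4.4 The cause is the exponential weighting

One might try to retrain the layer on noisy prompts. However, if $V_{21}$ and $W_{12}$ are invertible and (3.1) converges, its limit is $-W_{12}^{-1}\hat\theta$. Any readout of that limit is a function of $\hat\theta$, so the next result applies to it.

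**Proposition 4.4.** Let $\theta^*$ be uniform on $\mathbb S^{d-1}$, and let $\mathcal A$ be the event that $\hat\theta$ exists, is unique and is nonzero. For every measurable $\Psi:\mathbb R^d\to\mathbb R^d$ and every $\varepsilon>0$,
$$\mathbb P\big(\mathcal A,\ \|\Psi(\hat\theta)-\theta^*\|\ge\varepsilon\big)\ge\tfrac12\,\mathbb P\big(\mathcal A,\ \sin\angle(\hat\theta,\theta^*)\ge\varepsilon\big).$$

Changing the loss does help.

**Proposition 4.5.** Suppose that $k=o(n)$ and $d^2=o(nk)$. Whp the logistic loss $\sum_i\log(1+e^{-\langle\theta,z_i\rangle})$ has a unique minimizer, and its error is $O_P(d^{1/2}k^{1/4}n^{-3/4})$.

With one wrong label in fixed dimension, the logistic loss thus has error $O_P(n^{-3/4})$, while the exponential loss has error of order $(\log n)^{-2}$.

## 5 Conclusions and limitations

We have determined how a looped softmax transformer running NGD responds to a vanishing fraction of wrong labels. A few of them reduce its learning curve to a logarithmic one, and sufficiently many restore a polynomial rate. The equivalence of the exponential and logistic losses on separable prompts does not survive a single flip.

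The results are asymptotic, and we report no experiments. Convergence to the logarithmic limit laws is likely to be slow. The thresholds depend on the Gaussian tails. In growing dimension we treat only infinite depth, and we omit the phase boundaries and the region $\kappa\le3\delta-2$. Finally, Proposition 4.4 concerns convergent loops of the form (3.1). It does not rule out robust algorithms that use other blocks, more heads, or feed-forward layers inside the loop.

## Appendix A Reduction to a scalar equation

Let $t_i=|\langle x_i,\theta^*\rangle|$, and let $\xi_i\in\mathbb R^D$ be the component of $z_i$ orthogonal to $\theta^*$. The label $y_i$ depends on $x_i$ only through $\langle x_i,\theta^*\rangle$. Hence the $t_i$ are half-normal, the $\xi_i$ are standard Gaussian, and all of them are independent. We have
$$z_i=(t_i,\xi_i)\quad(i>k),\qquad z_j=(-t_j,\xi_j)\quad(j\le k).$$
The index $j$ always ranges over the $k$ mislabeled examples. We write $\theta=(r,v)$ and $\hat\theta=(\hat r,\hat v)$ in the same coordinates. If $r>0$ and $\|v\|/r\to0$, then $\operatorname{err}(\theta)\sim\|v\|/r$.

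For $r\ge0$ and a half-normal $t$, set
$$M(r)=\mathbb Ee^{-rt},\qquad\mu(r)=-\frac{M'(r)}{M(r)},\qquad w_j(r)=\frac{e^{rt_j}}{NM(r)}.$$
A change of variables gives $\mathbb E[t^pe^{-rt}]\sim\sqrt{2/\pi}\,p!\,r^{-p-1}$ as $r\to\infty$. Consequently,
$$M(r)\asymp1/r,\qquad\mu(r)\sim1/r,\qquad-\mu'(r)\sim1/r^2.$$
Also $0<-\mu'\le1$, because $-\mu'$ is the variance of $t$ under the tilt $e^{-rt}$, and this tilt cannot increase $\mathbb Et^2=1$.

Let $\psi(s)=e^s-1-s$.

**Lemma A.1.** Let $\bar r$, $\bar v$ and $p_1,\dots,p_k>0$ be functions of the mislabeled examples, with $\bar r\ge1$ and $\|\bar v\|\le2$ whp. Put $A=e^{\|\bar v\|^2/2}$ and $\zeta_j=\log(w_j(\bar r)/p_j)-\langle\bar v,\xi_j\rangle$, and define
$$\epsilon=\bar r\Big|\sum_jp_jt_j-A\mu(\bar r)\Big|+\Big\|A\bar v-\sum_jp_j\xi_j\Big\|+\Big(\sum_jp_j\psi(\zeta_j)\Big)^{1/2}+\sqrt{\frac{d\bar r}n}.$$
If $\epsilon\to0$, then whp $\hat\theta$ exists and is unique, and $|\hat r/\bar r-1|+\|\hat v-\bar v\|=O_P(\epsilon)$.

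*Proof.* Condition on the mislabeled examples. Use the coordinates $\Delta=(r/\bar r-1,\ v-\bar v)$, and let $\tilde z_i$ be $z_i$ with its first coordinate multiplied by $\bar r$. Then $e^F/(NM(\bar r))=\mathcal L_{\rm g}+\mathcal L_{\rm b}$, where
$$\mathcal L_{\rm g}(\Delta)=\sum_{i>k}\frac{e^{-\bar rt_i-\langle\bar v,\xi_i\rangle}}{NM(\bar r)}e^{-\langle\Delta,\tilde z_i\rangle},\qquad\mathcal L_{\rm b}(\Delta)=\sum_jp_je^{\zeta_j-\langle\Delta,\tilde z_j\rangle}.$$
The inequality $e^s\ge1+s$ gives
$$\mathcal L_{\rm b}(\Delta)-\mathcal L_{\rm b}(0)\ge-\Big\langle\Delta,\sum_jp_j\tilde z_j\Big\rangle-\sum_jp_j\psi(\zeta_j).\tag{A.1}$$

The first-order Taylor remainder of $e^{-\langle\Delta,\tilde z_i\rangle}$ is $\psi(-\langle\Delta,\tilde z_i\rangle)$, and $\psi(s)\ge\min\{s^2,1\}/3$. Keep only the indices supplied by Lemma E.1, and use $NM(\bar r)\asymp n/\bar r$. Whp, for all $\|\Delta\|\le1$,
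$$\mathcal L_{\rm g}(\Delta)-\mathcal L_{\rm g}(0)\ge\langle\Delta,\nabla\mathcal L_{\rm g}(0)\rangle+c\|\Delta\|^2.\tag{A.2}$$

The vector $\nabla\mathcal L_{\rm g}(0)$ has mean $(-A\bar r\mu(\bar r),\ A\bar v)$. Its total variance is at most
$$\frac{\mathbb E\big[e^{-2\bar rt-2\langle\bar v,\xi\rangle}(\bar r^2t^2+\|\xi\|^2)\big]}{NM(\bar r)^2}\le\frac{Cd\bar r}n.$$
Thus $\|\nabla\mathcal L_{\rm g}(0)-\sum_jp_j\tilde z_j\|=O_P(\epsilon)$.

Adding (A.1) and (A.2), the loss at $\Delta$ exceeds the loss at $0$ by at least $c\|\Delta\|^2-O_P(\epsilon)\|\Delta\|-\epsilon^2$. This is positive on a sphere of radius $O_P(\epsilon)$, so by convexity a global minimizer lies inside that sphere. It is unique because the $z_i$ span $\mathbb R^d$, which makes $e^F$ strictly convex. ∎

Define $q_j(r)>0$ by
$$q_j(r)\,e^{Dq_j(r)}=w_j(r).$$
This number plays the role of the attention on example $j$. For fixed $\gamma\ge1$, let $r_\gamma$ solve
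$$\sum_jq_j(r)t_j=\gamma\mu(r).\tag{A.3}$$
The left side is $o_P(1)$ at $r=0$ and increases to infinity, while the right side decreases. So $r_\gamma$ exists and is unique whp. Unless stated otherwise, we set
$$\bar r=r_1,\qquad q_j=q_j(\bar r),\qquad Q=\sum_jq_j,\qquad\tau^2=D\sum_jq_j^2.$$

**Lemma A.2.** Suppose that $\bar r\to\infty$, $Q\to0$, $\tau\to0$ and $d\bar r/(n\tau^2)\to0$. Then whp $\hat\theta$ exists and is unique, and
$$\operatorname{err}(\hat\theta)\sim\frac\tau{\bar r}\cdot\frac\chi{\sqrt D},$$
with $\chi$ independent of $t_1,\dots,t_k$.

*Proof.* Condition on $t_1,\dots,t_k$, and apply Lemma A.1 with $p_j=q_j$ and $\bar v=\sum_jq_j\xi_j$. This vector is Gaussian, and $\|\bar v\|=\tau\chi/\sqrt D$. Since $A-1=O_P(\tau^2)$, equation (A.3) shows that the first two terms of $\epsilon$ are $O_P(\tau^2)$.

Next, $\zeta_j=Dq_j-\langle\bar v,\xi_j\rangle$ has mean zero. Integrating first over the other vectors and then over $\xi_j$ gives
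$$\mathbb Ee^{\zeta_j}=e^{Dq_j}(1+s)^{-D/2},\qquad s=2q_j-\sum_{j'\ne j}q_{j'}^2.$$
For $\tau\le1/4$ we have $|s|\le1/2$, so $\log(1+s)\ge s-s^2$. Therefore
$$\log\mathbb Ee^{\zeta_j}\le\tau^2/2+Ds^2/2\le3\tau^2.$$
It follows that $\mathbb E\psi(\zeta_j)\le C\tau^2$, and the third term of $\epsilon$ is $O_P(\tau\sqrt Q)$. The fourth term is $o_P(\tau)$ by assumption.

Hence $\epsilon=o_P(\tau)$. Since $\chi/\sqrt D$ is bounded away from zero in probability, Lemma A.1 gives $\|\hat v\|\sim\|\bar v\|$ and $\hat r\sim\bar r$. ∎

## Appendix B Proof of Theorems 4.1 and 4.2

We set $\delta=0$ when $d$ is fixed. For $\delta<\kappa$, $b>0$ and $p\in\{1,2\}$, define
$$g_b(u)=\min\{2bu-1,\,-\delta\},\qquad h_p(b)=\max_{0\le u\le\sqrt\kappa}\big[\kappa-u^2+p\,g_b(u)\big],$$
$$u_*=\min\{\sqrt{1-\kappa},\sqrt{\kappa-\delta}\},\qquad b_*=\frac{1-\kappa+u_*^2}{2u_*}\ge u_*.$$

**Lemma B.1.** Fix $\gamma\ge1$.

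1. If $\delta<\kappa$, then
$$r_\gamma\sim b_*\sqrt{2\Lambda},\qquad\sum_jq_j(r_\gamma)\sim\frac\gamma{2b_*u_*\Lambda},\qquad\sum_jq_j(r_\gamma)t_j^2\to\frac{\gamma u_*}{b_*}.$$
Moreover, $\tau^2=n^{\delta+h_2(b_*)+o_P(1)}$ and $h_2(b_*)>-1$.
2. If $d$ is fixed and $\kappa=0$, then, with $T=\max_jt_j$,
$$r_\gamma\sim\frac\Lambda T,\qquad\sum_jq_j(r_\gamma)\sim\frac\gamma\Lambda,\qquad\sum_jq_j(r_\gamma)t_j^2\to0,\qquad\tau=n^{o_P(1)}.$$

In both cases, $\sum_jq_j(\beta r_\gamma)\le n^{-c}$ whp for each fixed $\beta\in(0,1)$.

*Proof.* (1) Put $u_j=t_j/\sqrt{2\Lambda}$; whp all $u_j\le1$. The solution $s$ of $se^s=w$ lies between $\min\{w,1\}/e$ and $\log(1+w)$. So for any possibly random $r\sim b\sqrt{2\Lambda}$, we have $q_j(r)=n^{g_b(u_j)+o_P(1)}$ uniformly in $j$. Lemma E.2 gives
$$\sum_jq_j(r)^p=n^{h_p(b)+o_P(1)}.\tag{B.1}$$
The function defining $h_1(b)$ is strictly concave and has a positive maximizer. The sum concentrates near that maximizer, so $\sum_jq_j(r)t_j=n^{h_1(b)+o_P(1)}$ as well.

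Now $\kappa-u^2+g_b(u)\ge0$ holds exactly when
$$0<u\le\sqrt{\kappa-\delta}\qquad\text{and}\qquad b\ge\frac{1-\kappa+u^2}{2u},$$
and the same equivalence holds with strict inequalities. On this interval the fraction has minimum $b_*$, attained only at $u_*$. Thus $h_1(b)$ has the sign of $b-b_*$, and the maximizer at $b=b_*$ is $u_*$.

Since $\mu(b\sqrt{2\Lambda})=n^{o(1)}$, monotonicity in (A.3) gives $r_\gamma\sim b_*\sqrt{2\Lambda}$. The bound at $\beta r_\gamma$ follows from $h_1(\beta b_*)<0$. By Lemma E.2, the weights $q_j(r_\gamma)$ concentrate on $t_j\sim u_*\sqrt{2\Lambda}$. Combined with $\sum_jq_j(r_\gamma)t_j\sim\gamma/r_\gamma$, this gives the other two limits.

Finally, (B.1) gives the order of $\tau^2$. Evaluating at $u_*$, where $g_{b_*}(u_*)=u_*^2-\kappa$, yields $h_2(b_*)\ge u_*^2-\kappa>-1$.

(2) Here $1/T=O_P(1)$ and $T=o_P(\sqrt\Lambda)$. For $r\sim b\Lambda/T$ we have $w_j(r)=n^{bt_j/T-1+o_P(1)}$ uniformly in $j$. Since $k=n^{o(1)}$, the sum $\sum_jq_j(r)$ is polynomially small if $b<1$. If $b>1$, the weight of the largest $t_j$ tends to infinity. Hence $r_\gamma\sim\Lambda/T$.

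For each fixed $\varepsilon>0$, the indices with $t_j\le(1-\varepsilon)T$ have polynomially small total weight at $r_\gamma$. So (A.3) gives $\sum_jq_j(r_\gamma)\sim\gamma/\Lambda$ and $\sum_jq_j(r_\gamma)t_j^2\sim\gamma T^2/\Lambda\to0$. Lastly, $Q^2/k\le\tau^2/D\le Q^2$. ∎

In both cases of Lemma B.1, all hypotheses of Lemma A.2 hold as soon as $\tau\to0$. For fixed $d$ this follows from $\tau^2\le DQ^2$.

Below, $G(s)=\mathbb P(t>s)$. This function is log-concave on $\mathbb R$, and its hazard rate $\nu=-G'/G$ satisfies $\nu(s)\sim s$ as $s\to\infty$.

**Proof of Theorem 4.1, part 1.** The $t_j$ are almost surely distinct, and their law does not depend on $n$. By the proof of Lemma B.1(2), all weights but the largest are polynomially small. Thus $\tau/\sqrt D\sim Q\sim1/\Lambda$ and $\bar r\sim\Lambda/T$. Lemma A.2 gives the claim. ∎

**Proof of Theorem 4.1, part 2.** If $\kappa=0$, Lemma A.2 bounds the error by $O_P(Q/\bar r)=O_P(T/\Lambda^2)=o_P(\Lambda^{-3/2})$.

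Let $0<\kappa\le1/2$. Then $u_*=\sqrt\kappa$ and $b_*=1/(2\sqrt\kappa)$, so $\bar r\sim\sqrt{\Lambda/(2\kappa)}$ and $Q\sim1/\Lambda$. Lemma A.2 gives
$$\Lambda^{3/2}\operatorname{err}(\hat\theta)\sim\Big(2\kappa\sum_jq_j^2/Q^2\Big)^{1/2}\chi.$$
Since $DQ\to0$, we have $q_j\sim w_j(\bar r)$ uniformly in $j$.

Realize the decreasing order statistics of $t_1,\dots,t_k$ by $G(t_{(i)})=\Gamma_i/\Gamma_{k+1}$. Then $\log(\Gamma_i/\Gamma_1)=\int_{t_{(i)}}^{t_{(1)}}\nu$. As $\nu$ is increasing,
$$(\Gamma_1/\Gamma_i)^{\bar r/\nu(t_{(i)})}\le e^{\bar r(t_{(i)}-t_{(1)})}\le(\Gamma_1/\Gamma_i)^{\bar r/\nu(t_{(1)})}.$$
For fixed $i$, both exponents tend to $1/(2\kappa)$. Also $\Gamma_i/i\to1$ almost surely.

If $\kappa<1/2$, the upper bound provides a summable majorant whp, and so $\sum_jq_j^2/Q^2\to Y_\kappa$. If $\kappa=1/2$, the lower bound and $\sum_i1/\Gamma_i=\infty$ give $\sum_jq_j^2/Q^2\le\max_jq_j/Q\to0$. ∎

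**Proof of part 3 of Theorems 4.1 and 4.2.** Here $u_*=b_*=b=\sqrt{1-\kappa}$. For $u\le(1-\delta)/(2b)$,
$$\kappa-u^2+2g_b(u)=2-3\kappa-(2b-u)^2,$$
and the left side decreases beyond that point. So the maximizer is $u^\circ$, and $\delta+h_2(b)=-2\mathcal E(\delta,\kappa)$.

To see that this number is negative, write
$$\delta+\kappa-u^2+2g_b(u)=\big[\kappa-u^2+g_b(u)\big]+\big[\delta+g_b(u)\big].$$
Both brackets are nonpositive. The first vanishes only at $u_*$, where the second equals $1+\delta-2\kappa<0$.

Thus $\tau=n^{-\mathcal E(\delta,\kappa)+o_P(1)}\to0$, and Lemma A.2 applies. When $\delta=0$ we have $1/(2b)\ge\sqrt\kappa$, so $u^\circ=\min\{2b,\sqrt\kappa\}$ and $\mathcal E(0,\kappa)=\mathcal E(\kappa)$. ∎

**Proof of Theorem 4.2, part 2.** Now $u_*=\sqrt{\kappa-\delta}$, $2b_*u_*=1-\delta$ and $u_*/b_*=a$. Lemma B.1 gives
$$Q\sim\frac1{\log(n/d)},\qquad\bar r^2\sim\frac{\log(n/d)}a.\tag{B.2}$$
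Define $m$ by $De^{\bar rm}=NM(\bar r)$. Then $m\sim u_*\sqrt{2\Lambda}$ and $Dq_je^{Dq_j}=e^{\bar r(t_j-m)}$. With $K(s)=\#\{j:t_j>s\}$, we obtain
$$\sum_j(Dq_j)^p=\int_0^\infty ps^{p-1}K\Big(m+\frac{s+\log s}{\bar r}\Big)ds.\tag{B.3}$$

The process $K(s)/(kG(s))$ is a nonnegative martingale in $s$, with mean one and variance at most $1/(kG(s))$. By Doob's inequalities, its supremum is $O_P(1)$. It also tends to one uniformly over $s\le\sqrt{(2\kappa-\delta)\Lambda}$, where $kG(s)\ge n^{\delta/2+o(1)}$. Whp this range contains $(-\infty,m+1]$.

Put $a_n=\nu(m)/\bar r$, so that $a_n\to a$. By log-concavity, $G(m+s/\bar r)/G(m)\le e^{-a_ns}$ for all real $s$. The same ratio tends to $e^{-as}$ locally uniformly. Since $0<a<1$, dominated convergence in (B.3) gives, for $p=1,2$,
$$\frac1{kG(m)}\sum_j(Dq_j)^p\to\int_0^\infty ps^{p-1-a}e^{-as}\,ds=p\,\Gamma(p-a)\,a^{a-p}.$$
Dividing the two limits yields $\tau^2/Q\to2(1-a)/a$. In particular $\tau\to0$. Lemma A.2, together with $\chi/\sqrt D\to1$ and (B.2), gives
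$$\operatorname{err}(\hat\theta)^2\sim\frac{\tau^2}{\bar r^2}\sim\frac{2(1-a)}{\log^2(n/d)}.\qquad∎$$

**Proof of Theorem 4.2, part 1.** We apply Lemma A.1 with a different candidate. Let $\mathbf t=(t_1,\dots,t_k)$ and $\Xi=[\xi_1,\dots,\xi_k]$. Take
$$\bar r=\frac{\sqrt D}{\|\mathbf t\|},\qquad p_j=\frac{\sqrt e\,\bar rt_j}D,\qquad\bar v=\Xi(\Xi^\top\Xi)^{-1}\mathbf f,\qquad f_j=\log\frac{w_j(\bar r)}{p_j}.$$
Then every $\zeta_j$ is zero, and $\bar r\sim\sqrt{d/k}\to\infty$.

Whp all $t_j\in[1/n,n]$. Hence $\|\mathbf f-\bar r\mathbf t\|=O_P(\sqrt k\,\Lambda)=o_P(\sqrt D)$, whereas $\|\bar r\mathbf t\|=\sqrt D$. Since $k=o(D)$, we have $\|\Xi^\top\Xi/D-I\|\to0$ (Vershynin, 2018, Theorem 4.6.1). Therefore
$$\|\bar v-\bar r\,\Xi\mathbf t/D\|\to0,\qquad\|\bar v\|\to1,\qquad A\to\sqrt e.$$

We also have $\bar r\sum_jp_jt_j=\sqrt e$ and $\sum_jp_j\xi_j=\sqrt e\,\bar r\,\Xi\mathbf t/D$. So the first two terms of $\epsilon$ tend to zero. The last one does too, because $d\bar r/n=n^{(3\delta-\kappa)/2-1+o_P(1)}$. Lemma A.1 gives $\|\hat v\|\to1$ and $\hat r\sim\sqrt{d/k}$. ∎

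## Appendix C Proof of Theorem 4.3

For $i>k$, put $w_i(r)=e^{-rt_i}/(NM(r))$. For all $i$, put $\varphi_i(v)=e^{-\langle v,\xi_i\rangle-\|v\|^2/2}$, which has mean one for every $v$. Then
$$F=\log N+\log M(r)+\tfrac12\|v\|^2+\log S,\tag{C.1}$$
where
$$S=S_{\rm g}+S_{\rm b},\qquad S_{\rm g}=\sum_{i>k}w_i(r)\varphi_i(v),\qquad S_{\rm b}=\sum_jw_j(r)\varphi_j(v).$$
Let $\Omega(R)=[0,R]\times\{\|v\|\le1\}$. We use two estimates.

First, each derivative of $\log M$ is bounded on $[0,\infty)$, so $|w_i^{(p)}|\le C_p(1+t_i)^pw_i$. The function $S_{\rm g}-1$ is an average of $N$ independent centered functions. On $\Omega(\Lambda^2)$, each of its derivatives has second moment $O(\Lambda^4/n)$. Lemma E.3 gives
$$\|S_{\rm g}-1\|_{C^2(\Omega(\Lambda^2))}\le n^{-1/3}\quad\text{whp}.\tag{C.2}$$

Second, on the unit ball, $\varphi_j$ and its first two derivatives are bounded by $B_j=Ce^{2\|\xi_j\|}$, which has finite mean. Let $R$ be any function of $t_1,\dots,t_k$. Since each $w_j$ is increasing, the conditional Markov inequality gives
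$$\sup_{r\le R}\sum_jw_j(r)t_j^pB_j=O_P\Big(\sum_jw_j(R)t_j^p\Big),\qquad p=0,1,2.\tag{C.3}$$

**Proof of part 1.** Fix $\gamma\in(1,1/\eta)$ and take $R=r_\gamma$. By Lemma B.1, $R\to\infty$, $R=O_P(\Lambda)$, and $w_j(R)\sim q_j(R)$ uniformly in $j$. Hence
$$\sum_jw_j(R)\to0,\qquad\sum_jw_j(R)t_j\sim\gamma\mu(R)\to0,\qquad\sum_jw_j(R)t_j^2\le\gamma+o_P(1).$$
Recall that $w_j'=(t_j+\mu)w_j$. By (C.3), the function $S_{\rm b}$ and all its derivatives of order at most two, except $\partial_r^2S_{\rm b}$, are uniformly $o_P(1)$ on $\Omega(R)$.

Choose a deterministic $\varepsilon_n\to0$ such that whp $\|\nabla_v\log S\|\le\varepsilon_n$ on $\Omega(R)$. Set
$$\mathcal R=[0,R]\times\{\|v\|\le\varepsilon_n\}.$$
On $\mathcal R$ we have $|\varphi_j-1|\le\varepsilon_nB_j$. So (C.1)–(C.3) give, uniformly on $\mathcal R$,
$$\nabla^2F=\operatorname{diag}\Big(-\mu'(r)+\sum_jw_j(r)t_j^2,\ I_D\Big)+o_P(1),$$
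$$\partial_rF(0,v)\to-\mu(0)<0,\qquad\partial_rF(R,v)\sim(\gamma-1)\mu(R)>0.\tag{C.4}$$

*Curvature.* For $r\ge R/2$, we have $\mu'(r)\to0$. For $r\le R/2$, we have $-\mu'\le1$, and $\sum_jw_j(r)t_j^2\to0$ by the last assertion of Lemma B.1. Thus whp $\nabla^2F\preceq\eta^{-1}I$ on $\mathcal R$.

For a lower bound, note that $\nabla^2F$ is the covariance of the $z_i$ under the attention weights. By the law of total covariance and (C.2),
$$\nabla^2F\succeq\frac{S_{\rm g}}S\Big[\operatorname{diag}(-\mu'(r),I_D)+\nabla^2\log S_{\rm g}\Big]\succeq\frac c{R^2}I.$$

*Invariance.* One layer sends $v$ to $(1-\eta)v-\eta\nabla_v\log S$, whose norm is at most $\varepsilon_n$. It sends $r$ to $r-\eta\partial_rF(r,v)$. This is nondecreasing in $r$ by the curvature bound, so it lies in $[0,R]$ by (C.4).

The layer is therefore a contraction of the convex set $\mathcal R$, with factor $1-c\eta/R^2$. Its fixed point is $\hat\theta$. Since $0\in\mathcal R$,
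$$\|\theta_L-\hat\theta\|\le2R\,e^{-c\eta L/R^2}.$$
Whp this is at most $1/n$ for all $L\ge\Lambda^4$. ∎

**Proof of part 2.** Put $b=\sqrt\lambda$. Since $\lambda_*=b_*^2$, we have $b<b_*$. Define the deterministic sequence
$$\rho_0=0,\qquad\rho_{l+1}=\rho_l+\eta\mu(\rho_l).$$
Then $\rho_{l+1}^2-\rho_l^2\to2\eta$, so $\rho_{L-1}\sim\rho_L\sim b\sqrt{2\Lambda}$. Take $R=\rho_L+1$.

By Lemma B.1, $\sum_jq_j(R)\le n^{-c}$ whp, so $w_j\sim q_j$ uniformly on $[0,R]$. Equations (C.2) and (C.3) then give $\|S-1\|_{C^2(\Omega(R))}\le n^{-c_0}$ whp, for some constant $c_0>0$.

Since $2b\sqrt\kappa<2b_*\sqrt\kappa\le1$, we have $g_b(u)=2bu-1$ on $[0,\sqrt\kappa]$. The maximum defining $h_2(b)$ is attained at $\min\{2b,\sqrt\kappa\}$ and equals $-2H(\lambda)$. By (B.1),
$$\sigma:=\Big(\frac1n+\sum_jw_j(R)^2\Big)^{1/2}=n^{-\min\{1/2,H(\lambda)\}+o_P(1)}.$$

Let $X=\nabla_vS=\sum_iw_i(r)\nabla\varphi_i(v)$. Given $t_1,\dots,t_k$, its summands are independent and centered. Whp $\max_jt_j\le\sqrt{2\Lambda}$, and then each derivative of $X$ has conditional second moment at most $\sigma^2\Lambda^C$ on $\Omega(R)$. Lemma E.3 gives $\|X\|_{C^1(\Omega(R))}\le\sigma n^{o_P(1)}$.

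While the iterates remain in $\Omega(R)$, equation (C.1) gives
$$r_{l+1}=r_l+\eta\mu(r_l)+O(n^{-c_0}),\qquad v_{l+1}=(1-\eta)v_l-\eta\frac{X(r_l,v_l)}{S(r_l,v_l)},$$
where now $(r_l,v_l)=\theta_l$. The map $r\mapsto r+\eta\mu(r)$ is $1$-Lipschitz, and $L=O(\Lambda)$. By induction, the iterates remain in $\Omega(R)$ and satisfy $|r_l-\rho_l|+\|v_l\|\le n^{-c_0/2}$ for all $l\le L$.

We may therefore replace $X(r_l,v_l)/S(r_l,v_l)$ by $X(\rho_l,0)=-\sum_iw_i(\rho_l)\xi_i$, at a cost of $O(\sigma n^{-c_0/3})$. This gives
$$v_L=\sum_{i=1}^n\omega_i\xi_i+O(\sigma n^{-c_0/3}),\qquad\omega_i=\sum_{l<L}\eta(1-\eta)^{L-1-l}w_i(\rho_l).$$
Given all the $t_i$, the main term is Gaussian with covariance $\sum_i\omega_i^2\,I_D$.

From above, $\omega_j\le w_j(R)$, and $\omega_i\le1/(NM(R))$ for $i>k$. From below, $\omega_i\ge\eta w_i(\rho_{L-1})$ for all $i$. Here (B.1) and the Cauchy–Schwarz inequality give
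$$\sum_jw_j(\rho_{L-1})^2=n^{h_2(b)+o_P(1)},\qquad\sum_{i>k}w_i(\rho_{L-1})^2\ge\frac{S_{\rm g}(\rho_{L-1},0)^2}N\sim\frac1n.$$
Hence $\sum_i\omega_i^2=\sigma^2n^{o_P(1)}$ and $\|v_L\|=\sigma n^{o_P(1)}$. Dividing by $r_L\sim b\sqrt{2\Lambda}$ completes the proof. ∎

## Appendix D Proof of Propositions 4.4 and 4.5

**Proof of Proposition 4.4.** On $\mathcal A$, the joint law of $(\hat\theta,\theta^*)$ is invariant under simultaneous orthogonal transformations. Given $\hat\theta$, the law of $\theta^*$ is therefore invariant under orthogonal maps that fix $u=\hat\theta/\|\hat\theta\|$. In particular, $\theta'=(2uu^\top-I)\theta^*$ has the same conditional law as $\theta^*$ and makes the same angle with $\hat\theta$.

We have $\|\theta'-\theta^*\|=2\sin\angle(\hat\theta,\theta^*)$. If this sine is at least $\varepsilon$, then $\Psi(\hat\theta)$ is at distance at least $\varepsilon$ from $\theta^*$ or from $\theta'$. These two events have equal probability, and a union bound proves the claim. ∎

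**Proof of Proposition 4.5.** Let $\varsigma(s)=1/(1+e^{-s})$, and now let $\bar r$ solve
$$N\,\mathbb E[t\,\varsigma(-rt)]=\sum_jt_j\,\varsigma(rt_j).$$
The left side decreases and is of order $n/(1+r)^2$. The right side increases and lies between $\frac12\sum_jt_j$ and $\sum_jt_j$. So whp the solution exists, and $\bar r\asymp\sqrt{n/k}$. In particular $d\bar r/n\to0$.

Condition on $t_1,\dots,t_k$, and use the coordinates $\Delta$ of Lemma A.1 with $\bar v=0$. The gradient of the logistic loss at $\Delta=0$ is
$$-\sum_{i>k}\varsigma(-\bar rt_i)\tilde z_i-\sum_j\varsigma(\bar rt_j)\tilde z_j.$$
By the choice of $\bar r$, it has mean zero. Its second moment is $O(dn/\bar r+dk)=O_P(dn/\bar r)$.

At a margin in $[0,1]$, the first-order Taylor remainder of the logistic loss for an increment $s$ is at least $c\min\{s^2,1\}$. At other margins it is nonnegative. By Lemma E.1, whp the total remainder is at least $c(n/\bar r)\|\Delta\|^2$ for all $\|\Delta\|\le1$.

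By strict convexity, there is a unique minimizer, and it satisfies $\|\Delta\|=O_P(\sqrt{d\bar r/n})$. Its error is $O_P(\sqrt{d/(n\bar r)})=O_P(d^{1/2}k^{1/4}n^{-3/4})$. ∎

## Appendix E Technical lemmas

The first lemma is an instance of the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma E.1.** Let $\bar r\ge1$ and $\bar v$ be deterministic, with $d\bar r/n\to0$ and $k=o(n)$. Put $\tilde z_i=(\bar rt_i,\xi_i)$ for $i>k$. Whp, for every unit vector $u\in\mathbb R^d$, at least $cn/\bar r$ indices $i>k$ satisfy
$$\bar rt_i\le1,\qquad\langle\bar v,\xi_i\rangle\le0,\qquad|\langle u,\tilde z_i\rangle|\ge1/24.$$

*Proof.* Let $I$ be the set of indices satisfying the first two conditions. Its size is binomial, and whp $|I|\ge cn/\bar r$. Given $I$, the vectors $\tilde z_i$ with $i\in I$ are i.i.d.

Given only $\bar rt_i\le1$, the variable $\bar rt_i$ has density at most $\sqrt e$. Either the first coordinate of $u$ or the rest of $u$ has norm at least $1/\sqrt2$. In both cases $\langle u,\tilde z_i\rangle$ has density at most $3$. The second condition has probability at least $1/2$, so imposing it raises this bound to at most $6$. Thus the third condition has conditional probability at least $1/2$.

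The sets $\{z:|\langle u,z\rangle|\ge1/24\}$ have VC dimension $O(d)$. Their empirical frequencies on $I$ therefore deviate from their probabilities by $O_P(\sqrt{d/|I|})=o_P(1)$, uniformly in $u$ (Vershynin, 2018, Theorem 8.3.23). ∎

The second lemma is the standard counting argument for the random energy model.

**Lemma E.2.** Let $k=n^{\kappa+o(1)}$ with $0<\kappa<1$, let $u_j=t_j/\sqrt{2\Lambda}$, and let $g$ be continuous. Then
$$\sum_jn^{g(u_j)}=n^{\max_{0\le u\le\sqrt\kappa}[\kappa-u^2+g(u)]+o_P(1)}.$$
If the maximizer is unique, the terms with $u_j$ outside any fixed neighborhood of it contribute a fraction at most $n^{-c}$ whp. Both statements remain true if the exponents are perturbed by uniformly $o_P(1)$ amounts.

*Proof.* For $0\le u<u'\le\infty$, the number of $u_j$ in $[u,u')$ is binomial with mean $n^{\kappa-u^2+o(1)}$. By Markov's inequality, it is at most $n^{\kappa-u^2+o_P(1)}$, and it is zero whp if $u>\sqrt\kappa$. By Chebyshev's inequality, it is asymptotic to its mean if $u<\sqrt\kappa$.

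Partition $[0,1]$ into finitely many short intervals, use the uniform continuity of $g$, and let the mesh tend to zero. This proves the formula. Outside a neighborhood of a unique maximizer, the same upper bound has a strictly smaller exponent. Uniformly $o_P(1)$ perturbations change neither exponent. ∎

**Lemma E.3.** Let $d$ be fixed and $R\ge1$. Let $X$ be a smooth random function on $\Omega(R)$. Suppose that all its derivatives of orders $0$ through $d+2$ have second moment at most $\sigma^2$ at every point. Then $\mathbb E\|X\|_{C^2(\Omega(R))}^2\le CR\sigma^2$.

*Proof.* Cover $\Omega(R)$ by at most $R+1$ translates of $\Omega(1)$ contained in it. On each translate, the Sobolev embedding bounds the $C^2$ norm by a constant times the $H^{d+2}$ norm. Square, sum over the translates, and take expectations. ∎

## References

- Alemanno, F. (2026). Attention over noisy examples: generalization and memorization in the exponential Hopfield network. arXiv:2610.22191.
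- Bai, Y., Chen, F., Wang, H., Xiong, C. and Mei, S. (2023). Transformers as statisticians: provable in-context learning with in-context algorithm selection. *NeurIPS*.
- Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.
- Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30.
- Chinot, G., Kuchelmeister, F., Löffler, M. and van de Geer, S. (2021). AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083.
- Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Dietterich, T. (2000). An experimental comparison of three methods for constructing ensembles of decision trees. *Machine Learning* 40.
- El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
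- Garg, S., Tsipras, D., Liang, P. and Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.
- Giorlandino, A. and Goldt, S. (2025). Two failure modes of deep transformers and how to avoid them. Preprint.
- Ji, Z. and Telgarsky, M. (2019). The implicit bias of gradient descent on nonseparable data. *COLT*.
- Ji, Z. and Telgarsky, M. (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.
- Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.
- Le, H. H., Lok, J., Nitanda, A. and Tan, Y. S. (2026). Learning decision-stump thresholds in context: dynamics of softmax attention. arXiv:2610.07074.
- Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17.
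- Long, P. and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.
- Lucibello, C. and Mézard, M. (2024). Exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132.
- Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
- Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- von Oswald, J. et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- Xiao, H. and Li, C. (2026). When looping breaks benign overfitting: spectral sharpening and statistical overthinking in looped transformers. arXiv:2612.33405.
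- Zhang, C. and Cao, Y. (2026). Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609.
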